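\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Dtr}{\mathbb D_S^{\mathrm{tr}}}
\newcommand{\Dmp}{\mathbb D_{\mathrm{Mp}}}
\newcommand{\B}{\mathscr B}
\newcommand{\cR}{\mathcal R}
\newcommand{\rt}{\mathfrak r}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sharp Barron Thresholds for Metaplectic Neural Networks\\ with Fixed and Trainable Chirps}
\author{Claude}
\date{Autonomous unpublished manuscript}

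\begin{document}
\maketitle

\begin{abstract}
Abdeljawad, Carioni and Cordero proved that shallow networks of chirped ridge atoms approximate metaplectic Barron functions of order $n+1$ in $W^{n,r}$ at the rate $N^{-1/2}$. In this paper we improve both the order and the rate. First, with the same dictionary and activations, we show that order $n+\frac12$ suffices, and that order $n+1$ gives the rate $N^{-1/2-1/(2d)}$ once the activation has one more derivative. Then we give each neuron one trainable chirp rate. For rapidly decaying activations of nonzero mean, this lowers the order to $n+\frac14$ and raises the rate to $N^{-1/2-3/(4d)}$. Both thresholds persist on the whole space, where we also weaken the condition on the weight. Finally, we prove that neither threshold can be lowered. For Schwartz activations of nonzero mean and polynomially bounded coefficients, trainable chirps have a strictly larger approximation exponent than classical shallow networks, in every dimension and at every Barron order above $n$.
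\end{abstract}

\noindent\textbf{Keywords:} Approximation Rate, Neural Network, Barron Space, Metaplectic Operator, Lower Bound

\noindent\textbf{2020 MSC:} 41A25, 41A30, 41A46, 46E35, 68T07.

\section{Introduction}

A shallow neural network approximates a function by a short linear combination of atoms from a dictionary. A basic task of the theory is to determine how the error decays with the number $N$ of atoms, and how much regularity a given decay requires. Using the convex approximation arguments of Maurey \cite{Pisier} and Jones \cite{Jones}, Barron \cite{Barron} obtained the rate $N^{-1/2}$ in every dimension for functions whose Fourier transform has a finite first moment. We write $\B_t$ for the class with a finite moment of order $t$.

This result has been sharpened in several ways. Makovoz \cite{Makovoz} raised the exponent to $\frac12+\frac1{2d}$ for the Heaviside activation in $L^2$. Siegel and Xu \cite{SX20} proved the rate $N^{-1/2}$ in $H^n$ on $\B_{n+1}$ for general decaying activations, and improved it by stratified sampling under further assumptions. For ReLU$^k$ networks on $\B_{n+\alpha}$, $\alpha\ge\frac12$, they obtained the exponent $\frac12+\frac{2\alpha-1}{2(d+1)}$, up to saturation at $k-n+1$ \cite{SX22}. The larger exponent $\frac12+\frac{2\alpha-1}{2d}$ is known in $L^2$ for special profiles, namely ridgelets (see \cite{Candes} and \cite[Section 1]{SX22}) and ReLU$^k$ with $\alpha=k+1$ \cite{SX24}. At low regularity, Liao, Ming and Yu \cite{LM,LMY}, building on \cite{BN}, proved the rate $N^{-\alpha L}$ in $L^r$ on $\B_\alpha$ for ReLU networks with $L$ hidden layers of width $N$, when $\alpha L\le\frac12$. Weighted estimates on unbounded domains appear in \cite{AD}.

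Abdeljawad, Carioni and Cordero \cite{ACC} replaced the Fourier transform by the metaplectic operator of a free symplectic matrix $S$ with blocks $A,B,C,D$. With $M=B^{-1}A$, their dictionary is
\begin{equation}\label{eq:DS}
\D_S=\bigl\{x\mapsto\sigma(w\cdot x+b)\cos(\pi x\cdot Mx-\theta):\ w\in\R^d,\ b,\theta\in\R\bigr\}.
\end{equation}
Their main theorem concerns a nonzero activation whose derivatives up to order $k\ge n$ are $O((1+|t|)^{-s})$ for some $s>1$. It states that, for bounded $\Omega$, $2\le r<\infty$ and real-valued $f$ in the metaplectic Barron space $\B^S_{n+1}$,
\begin{equation}\label{eq:ACC}
\inf_{f_N\in\Sigma_N(\D_S)}\|f-f_N\|_{W^{n,r}(\Omega)}\le CN^{-1/2}\|f\|_{\B^S_{n+1}}.
\end{equation}
On $\R^d$ with the weight $(1+|x|)^{-u}$ they obtain the same rate for $f\in\B^S_{n+s}$ and $u>n+s+d/r$, again with $s>1$.

The order and the rate in \eqref{eq:ACC} are those of the classical theorem in \cite{SX20}. The experiments in \cite{ACC}, however, train the quadratic phase, with one matrix per layer, and report an advantage over plain networks. It is therefore natural to ask what the best form of \eqref{eq:ACC} is, and whether training the chirp provably changes it.

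\subsection{Main contributions}

Besides $\D_S$ we consider the dictionary
\begin{equation}\label{eq:Dtr}
\Dtr=\bigl\{x\mapsto\sigma(w\cdot x+b)\cos\bigl(\pi x\cdot Mx-\pi\mu(w\cdot x)^2-\theta\bigr):\ w\in\R^d,\ b,\mu,\theta\in\R\bigr\},
\end{equation}
in which each neuron has one more scalar parameter, its chirp rate $\mu$. Put $\kappa=1$ for $\D_S$ and $\kappa=\frac12$ for $\Dtr$. Theorem~\ref{thm:bounded} shows that, for every $\alpha>0$, functions in $\B^S_{n+\alpha}$ are approximated in $W^{n,r}(\Omega)$ at the rate $N^{-E_\kappa}$, where
\begin{equation}\label{eq:exponent}
E_\kappa=\min\Bigl\{\frac\alpha\kappa,\ \ \frac12+\frac{2\alpha-\kappa}{2d},\ \ k-n+\frac12\Bigr\}.
\end{equation}
A logarithm is lost for at most one value of $\alpha$. For $\D_S$ the hypotheses on $\sigma$ are exactly those of \eqref{eq:ACC}. For $\Dtr$ we require rapid decay and nonzero mean, as satisfied by the activation $\tanh(t+1)-\tanh t$ used in \cite{ACC}. Theorem~\ref{thm:unbounded} treats the whole space. The table summarizes the gain.

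\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & order giving $N^{-1/2}$ & exponent on $\B^S_{n+1}$, $k>n$ & weight on $\R^d$\\ \hline
$\D_S$, in \cite{ACC} & $n+1$ & $\frac12$ & $u>n+1+\frac dr$\\
$\D_S$, here & $n+\frac12$ & $\frac12+\frac1{2d}$ & $u>n+\frac12+\frac dr$\\
$\Dtr$, here & $n+\frac14$ & $\frac12+\frac3{4d}$ & $u>n+\frac14+\frac dr$
\end{tabular}
\end{center}

Our second contribution consists of lower bounds. Theorems~\ref{thm:free} and~\ref{thm:schwartz} show that the orders $n+\frac12$ and $n+\frac14$ are optimal, the latter even if every neuron has its own symplectic matrix. They also show that, for Schwartz activations, $E_1$ is the exact exponent of every fixed chirp, including the classical dictionary. Theorem~\ref{thm:free} allows arbitrary coefficients. Theorem~\ref{thm:schwartz} assumes a polynomial bound on the outer coefficients, which our approximants satisfy. The gain from training the chirp is therefore a property of the dictionaries and not of our estimates.

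The threshold $\frac14$ is the one that ReLU networks reach with two hidden layers \cite{LM,LMY}. Atoms with a linear phase, or networks of growing depth, reach the still larger exponent $\frac12+\frac\alpha d$ \cite{SX22,MY}. Metaplectic atoms have no linear phase. What they can do is match a plane wave of frequency $R$ on a slab of width $R^{-1/2}$, so that the wave costs $R^{1/2}$ atoms instead of $R$. This is the parabolic scaling familiar from wave packets \cite{CF,DY}.

Several other ingredients come from earlier work. The representation of a plane wave by shifts of $\sigma$ is used in \cite{SX20,ACC}, and a truncated version in \cite{SX20}. Sampling whole subnetworks according to their cost is the idea of \cite{BN,LM,LMY}. We also use Bakhvalov's randomized quadrature \cite{Bakhvalov}, unbiased random truncation as in \cite{RG}, and variance reduction by a finite-dimensional space as in \cite{Makovoz,SX24}.

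\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes the setting and develops a Maurey-type calculus for random networks. Section~\ref{sec:waves} estimates the cost of a plane wave in both dictionaries. Section~\ref{sec:rates} proves the rates on bounded and unbounded domains, and Section~\ref{sec:lower} proves the lower bounds. Two one-dimensional lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $e(y)=e^{2\pi iy}$, $e_\xi(x)=e(\xi\cdot x)$, $\widehat g(\xi)=\int g\,e_{-\xi}$ and $v_s(x)=(1+|x|)^s$. The norm of $W^{n,r}(v_s)$ is the sum of the $L^r$ norms of $v_s\partial^\beta f$ over $|\beta|\le n$. Throughout, $0\le n\le k$ are integers and $2\le r<\infty$. Constants $c,C>0$ may depend on $d,n,k,r,s,\alpha,u,\Omega,S,\sigma$ and on auxiliary exponents, but not on $N$, on frequencies, or on the target. We fix $\eta\in C_c^\infty(-2,2)$ with $0\le\eta\le1$ and $\eta=1$ on $[-1,1]$, and a nonnegative $\varphi\in C_c^\infty(-1,1)$ whose integer translates sum to one.

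\subsection{Metaplectic Barron spaces and dictionaries}

A symplectic matrix $S=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ is \emph{free} if $B$ is invertible, and then $M=B^{-1}A$ is symmetric. Put $\Phi_M(x)=e^{\pi ix\cdot Mx}$. Up to a constant phase, the metaplectic operator of $S$ is
\[
\widehat Sf(\xi)=|\det B|^{-1/2}\,\Phi_{DB^{-1}}(\xi)\,\widehat{\Phi_Mf}(B^{-1}\xi).
\]
Following \cite{ACC}, $\B^S_t$ is the space of tempered distributions with $\|f\|_{\B^S_t}=\|v_t\widehat Sf\|_{L^1}<\infty$. The matrix $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ gives $\B_t$ and the classical dictionary. A change of variables yields
\begin{equation}\label{eq:norm}
\|f\|_{\B^S_t}=|\det B|^{1/2}\int v_t(B\xi)\,|\widehat{\Phi_Mf}(\xi)|\,d\xi\asymp\|\Phi_Mf\|_{\B_t}.
\end{equation}

Let $\Sigma_{N,\Lambda}(\D)$ be the set of real combinations of at most $N$ atoms of $\D$ whose coefficients have $\ell^1$ norm at most $\Lambda$, and let $\Sigma_N=\Sigma_{N,\infty}$. Let $\Dmp$ be the union of the dictionaries $\D_{S'}$ over all free $S'$. Every symmetric matrix $Q$ is the chirp matrix of $S'=\left(\begin{smallmatrix}Q&I\\-I&0\end{smallmatrix}\right)$, so $\D_S\subset\Dtr\subset\Dmp$.

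The activation $\sigma$ is real-valued. We treat two settings in parallel.
\begin{itemize}
\item[(F)] \emph{Fixed chirp:} $\kappa=1$, $\D=\D_S$, and $\sigma\in W^{k,\infty}(v_s)\setminus\{0\}$ for some $s>1$.
\item[(T)] \emph{Trainable chirp:} $\kappa=\frac12$, $\D=\Dtr$, $\sigma\in W^{k,\infty}(v_s)$ for all $s$, and $\int\sigma\ne0$.
\end{itemize}
The \emph{complex atoms} are the functions $\sigma(w\cdot x+b)e^{\pi i\mu(w\cdot x)^2}$, with $\mu=0$ in (F) and $\mu\in\R$ in (T). For $c\in\mathbb C$,
\begin{equation}\label{eq:real}
\operatorname{Re}\bigl(c\,\Phi_{-M}(x)\,e^{\pi i\mu(w\cdot x)^2}\bigr)=|c|\cos\bigl(\pi x\cdot Mx-\pi\mu(w\cdot x)^2-\arg c\bigr).
\end{equation}

\subsection{Random networks and Maurey-type approximation}

We use two ambient spaces of complex-valued functions. In the \emph{bounded case}, $X=W^{n,r}(\Omega)$ with $\Omega$ an open subset of the unit ball. In the \emph{weighted case}, $X=W^{n,r}(v_{-u})$ on $\R^d$ with $u>\frac\kappa2+\frac dr$. Let $X_0$ be the same space with $n=0$, and put $\|Y\|_*=(\E\|Y\|_X^2)^{1/2}$. Since $X$ embeds in a finite product of $L^r$ spaces, it has type 2. Hence \cite[Chapter 9]{LT}
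\begin{equation}\label{eq:type}
\Bigl\|\sum_jY_j\Bigr\|_*^2\le C\sum_j\|Y_j\|_*^2\qquad\text{for independent centered }Y_j.
\end{equation}
For a possibly random function $U$ on $\R$, put $[U](y)=\max_{0\le j\le n}(\E|U^{(j)}(y)|^r)^{1/r}$. The chain rule, Jensen's inequality and Fubini's theorem give, for $w\neq0$,
\begin{equation}\label{eq:ridge}
\|U(w\cdot x)\|_*\le Cv_n(w)\,\bigl\|[U](w\cdot x)\bigr\|_{X_0}.
\end{equation}

A \emph{network} $Y$ is a finite complex combination of complex atoms. Its \emph{width} $\#Y$ is the number of terms, and its \emph{mass} $|Y|_1$ is the $\ell^1$ norm of the coefficients. From now on $\gamma\in\{0,\dots,k-n\}$ and $\rho=\gamma+\frac12$.

\begin{definition}[Sampling class]
Let $c\geq0$ and $0\le\Lambda\le\infty$. We write $h\in\cR_\rho(c,\Lambda)$ if for every real $N>0$ there is a random network $Y$ with
\[
\E Y=h,\qquad\E\#Y\le N,\qquad\E|Y|_1\le\Lambda,\qquad\|Y-h\|_*\le cN^{-\rho}.
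\]
\end{definition}

\begin{lemma}[Calculus of sampling classes]\label{lem:calc}\leavevmode
\begin{enumerate}
\item[(i)] Let $\|h\|_X\le a$. Suppose that for each $q\in\N$ there is a random network $Y_q$ with mean $h$, $\E\#Y_q\le qK$, $\E|Y_q|_1\le\Lambda$ and $\|Y_q-h\|_*\le aq^{-\rho}$. Then $h\in\cR_\rho(CaK^\rho,\Lambda)$.
\item[(ii)] Let $h=\sum_jh_j$ in $X$, with $h_j\in\cR_\rho(c_j,\Lambda_j)$ and $\sum_jc_j^p<\infty$, where $p=2/(2\rho+1)$. Then $h\in\cR_\rho\bigl(C(\sum_jc_j^p)^{1/p},\sum_j\Lambda_j\bigr)$.
\item[(iii)] If $h\in\cR_\rho(c,\Lambda)$ and $N>0$, there is a network of width at most $N$ and mass at most $4\Lambda$ within distance $CcN^{-\rho}$ of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $N\ge K$, take $q=\lfloor N/K\rfloor$. If $N<K$, take $(K/N)Y_1$ with probability $N/K$, independently of $Y_1$, and the empty network otherwise. The mean and the expected mass are unchanged, and the error is at most $3a(K/N)^{1/2}\le3a(K/N)^\rho$.

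(ii) Discard the terms with $c_j=0$, which vanish. Choose independent networks $Y_j$ for the budgets $N_j=Nc_j^p/\sum_ic_i^p$. Since $\sum_j\E\#Y_j\le N$, almost surely only finitely many are nonempty. By \eqref{eq:type}, the centered series $\sum_j(Y_j-h_j)$ converges in mean square. As $2-2\rho p=p$, its squared norm is at most $C\sum_jc_j^2N_j^{-2\rho}=CN^{-2\rho}(\sum_jc_j^p)^{2/p}$.

(iii) Use the budget $N/4$. By Markov's inequality, each of the width, the mass and the squared error exceeds four times its bound with probability at most $\frac14$.
\end{proof}

\section{Plane Waves in Metaplectic Dictionaries}\label{sec:waves}

The next proposition expresses that a plane wave of frequency $R$ costs $R^\kappa$ atoms.

\begin{proposition}[Cost of a plane wave]\label{prop:wave}
Assume \textup{(F)} or \textup{(T)}, and let $R\ge1$ and $0<|\xi|\le R$. Then
\begin{align}
e_\xi&\in\cR_\rho\bigl(CR^{n+\kappa\rho},CR^\kappa\bigr)&&\text{in the bounded case,}\label{eq:wave-b}\\
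e_\xi&\in\cR_{1/2}\bigl(CR^{n+\kappa/2},\infty\bigr)&&\text{in the weighted case.}\label{eq:wave-w}
\end{align}
\end{proposition}

\subsection{Fixed chirps}

\begin{proof}[Proof of Proposition~\ref{prop:wave} under \textup{(F)}]
We divide the proof into three steps.

\emph{Step 1: The bounded case.}
Write $\xi=\tau\omega$ with $|\omega|=1$. Lemma~\ref{lem:local}, with $Q=R$ and $P$ large, gives $e_\xi=\sum_ih_i$ in $X$, where
\[
h_i(x)=(\phi_i*\sigma)(\lambda_i\omega\cdot x),\qquad\|\phi_i\|_\infty\le Cv_{-P}(\lambda_i/R).
\]
The support of $\phi_i$ is covered by $C\lambda_i$ unit intervals. By Lemma~\ref{lem:quad} and \eqref{eq:ridge}, Lemma~\ref{lem:calc}(i) applies to $h_i$ with $a=C\|\phi_i\|_\infty\lambda_i^n$, $K=C\lambda_i$ and $\Lambda=C\|\phi_i\|_\infty\lambda_i$. The $\lambda_i$ increase geometrically, so
\[
\sum_i\bigl(\lambda_i^{n+\rho}v_{-P}(\lambda_i/R)\bigr)^p\le CR^{(n+\rho)p},\qquad\sum_i\lambda_iv_{-P}(\lambda_i/R)\le CR.
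\]
Lemma~\ref{lem:calc}(ii) gives \eqref{eq:wave-b}.

\emph{Step 2: Normalized truncations in the weighted case.}
Choose $\beta$ with $\frac12<\beta\le\min\{1,s-\frac12\}$ and $\beta<u-\frac dr$, so that $v_\beta\in X_0$. Put $\varepsilon=\beta-\frac12$. Since $\widehat\sigma$ is continuous and not identically zero, we may fix $\zeta\ne0$ with $\widehat\sigma(\zeta)\ne0$. Functions of $y\in\R$ will be viewed as elements of $X$ through $y=\xi\cdot x/\zeta$, so that $e(\zeta y)=e_\xi(x)$ and $v_1(y)\le CRv_1(x)$. With $T_i=2^iT_0$, set
\[
\nu_i(y)=\int_{y-T_i}^{y+T_i}\sigma(t)e(-\zeta t)\,dt,\qquad m_i=\nu_i(0).
\]
Here $T_0\in[R,CR]$ is an integer so large that $|m_i|\ge|\widehat\sigma(\zeta)|/2$ for all $i\geq0$. Define
\[
H_i(y)=\frac1{m_i}\int_{-T_i}^{T_i}e(\zeta b)\sigma(y-b)\,db=e(\zeta y)\frac{\nu_i(y)}{m_i}.
\]
The function $\nu_i-m_i$ and its first $n$ derivatives are uniformly bounded. For $|y|\le T_i/2$ they are $O(v_1(y)T_i^{-s})$, because $\nu_i'(y)$ only involves $\sigma(y\pm T_i)$. Hence
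\[
[H_i-e(\zeta\,\cdot)](y)\le C\min\{1,v_1(y)/T_i\}\le C2^{-i\beta}v_\beta(x).
\]
Put $\Delta_0=H_0$ and $\Delta_i=H_i-H_{i-1}$. By \eqref{eq:ridge}, $e_\xi=\sum_i\Delta_i$ in $X$ and $\|\Delta_i\|_X\le CR^n2^{-i\beta}$.

\emph{Step 3: Induction over the truncations.}
Take $\gamma=0$. Lemmas~\ref{lem:quad} and~\ref{lem:calc}(i) give $\Delta_0\in\cR_{1/2}(c_0,\infty)$ with $c_0=CR^{n+1/2}$. For $i\ge1$,
\begin{equation}\label{eq:Delta}
\Delta_i=\frac{G_i-(m_i-m_{i-1})H_{i-1}}{m_i},\qquad G_i(y)=\int_{T_{i-1}<|b|<T_i}e(\zeta b)\sigma(y-b)\,db,
\end{equation}
and $|m_i-m_{i-1}|\le CT_i^{1-s}\le C2^{-i\varepsilon}$. By Lemma~\ref{lem:quad}, $G_i$ is the mean of a network $Y$ of width at most $qT_i$, for which $q^{1/2}[Y-G_i](y)$ is bounded and is $O(T_i^{1/2-s})$ when $|y|\le T_i/4$. When $|y|>T_i/4$ we have $v_1(x)\ge c2^i$. In both regions the bound is at most $C2^{-i\beta}v_\beta(x)$, so $\|Y-G_i\|_*\le CR^n2^{-i\beta}q^{-1/2}$.

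Suppose that $\Delta_j\in\cR_{1/2}(c_j,\infty)$ for $j<i$, and put $s_i=\sum_{j<i}c_j$. By Lemma~\ref{lem:calc}(ii), $H_{i-1}$ is the mean of a network with expected width at most $qT_i$ and error at most $Cs_i(qT_i)^{-1/2}$. Insert both networks in \eqref{eq:Delta} and apply Lemma~\ref{lem:calc}(i) with
\[
K=2T_i,\qquad a=C\bigl(R^n2^{-i\beta}+2^{-i\varepsilon}s_iT_i^{-1/2}\bigr).
\]
As $s_i\ge c_0$, we may take $c_i=C2^{-i\varepsilon}s_i$, with $C$ independent of $i$. Thus $s_{i+1}=(1+C2^{-i\varepsilon})s_i$ and $\sum_ic_i\le Cc_0$. Lemma~\ref{lem:calc}(ii) gives \eqref{eq:wave-w}.
\end{proof}

\subsection{Trainable chirps}

The construction rests on the identity
\begin{equation}\label{eq:tangent}
y=\frac{y^2}{2y_*}+\frac{y_*}2-\frac{(y-y_*)^2}{2y_*},\qquad y_*\neq0.
\end{equation}
Within distance $|y_*|^{1/2}$ of $y_*$, it writes $e(y)$ as a pure chirp times a slowly varying factor.

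\begin{proof}[Proof of Proposition~\ref{prop:wave} under \textup{(T)}]
We divide the proof into four steps.

\emph{Step 1: A parabolic partition of the line.}
Let $\rt(y)=y(1+y^2)^{-1/4}$. This is an odd increasing diffeomorphism of $\R$, and
\[
|\rt(y)|\le|y|^{1/2},\qquad v_1(\rt(y))\asymp v_{1/2}(y),\qquad\rt'\asymp v_{-1/2},\qquad|\rt^{(j)}|\le C_jv_{1/2-j}.
\]
In particular $(\rt^{-1})'\asymp v_1$. For $l\in\Z$ put
\[
y_l=\rt^{-1}(l),\qquad\br l=1+|l|,\qquad z_l(y)=\frac{y-y_l}{\br l},\qquad\varphi_l(y)=\varphi(\rt(y)-l).
\]
Then $\sum_l\varphi_l=1$ and $|y_l|\ge l^2$. The mean of $v_1$ over any interval with endpoint $l$ is at least $c\br l$. Integrating $(\rt^{-1})'$ from $l$ to $\rt(y)$ therefore gives
\begin{equation}\label{eq:z}
|z_l(y)|\ge c\,|\rt(y)-l|,\qquad y\in\R.
\end{equation}
Let $\mu_0=0$ and $\mu_l=1/y_l$ for $l\ne0$, and define $\psi_l$ by
\begin{equation}\label{eq:window}
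e(y)\varphi_l(y)=e^{\pi i\mu_ly^2}\psi_l(z_l(y)).
\end{equation}
By \eqref{eq:tangent}, for $l\ne0$,
\[
\psi_l(z)=\varphi_l(y_l+\br lz)\,e\Bigl(\frac{y_l}2-\frac{\br l^2z^2}{2y_l}\Bigr).
\]
On the support of $\varphi_l$ we have $|z_l|\le C$ and $v_1(y)\asymp\br l^2$, so $\br l^j|\rt^{(j)}|\le C_j\br l^{1-j}\le C_j$ for $j\ge1$. Also $\br l^2/|y_l|\le4$. Hence the $\psi_l$ are supported in a common compact interval, and each of their derivatives is bounded uniformly in $l$.

\emph{Step 2: Representation of the windows.}
The function $\widehat\sigma$ is smooth and $\widehat\sigma(0)\ne0$. Choose $\lambda_0\ge1$ such that $\widehat\sigma$ has no zero in $[-2/\lambda_0,2/\lambda_0]$, and in this proof let $\lambda_j=2^j\lambda_0$. Put $\eta_0=\eta$ and $\eta_j(\zeta)=\eta(2^{-j}\zeta)-\eta(2^{1-j}\zeta)$ for $j\ge1$, and define
\[
\widehat{\phi_{l,j}}(\zeta)=\lambda_j\,\frac{(\eta_j\widehat{\psi_l})(\lambda_j\zeta)}{\widehat\sigma(\zeta)}.
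\]
Then $\psi_l(z)=\sum_{j\ge0}(\phi_{l,j}*\sigma)(\lambda_jz)$. The function $\widehat{\phi_{l,j}}$ is supported in $[-2/\lambda_0,2/\lambda_0]$, and by Step 1 each of its derivatives is $O(2^{-jP})$ for every $P$, uniformly in $l$. For $m\in\Z$, let $\phi_{l,j,m}$ equal $\phi_{l,j}$ on $[m,m+1)$ and zero elsewhere. With $W_{j,m}=2^j\br m$, it follows that $\|\phi_{l,j,m}\|_\infty\le C_PW_{j,m}^{-P}$ for every $P$. By \eqref{eq:window},
\begin{equation}\label{eq:U}
e(y)\varphi_l(y)=\sum_{j,m}U_{l,j,m}(y),\qquad U_{l,j,m}(y)=e^{\pi i\mu_ly^2}(\phi_{l,j,m}*\sigma)(\lambda_jz_l(y)).
\end{equation}

\emph{Step 3: Sampling one window.}
Apply Lemma~\ref{lem:quad} to $\phi_{l,j,m}$ with $s=n+2$, substitute $\lambda_jz_l(y)$, and multiply by the chirp. This gives a random sum $Y_{l,j,m}$ of at most $Cq$ terms, with mean $U_{l,j,m}$ and mass at most $C_PW_{j,m}^{-P}$. For $y=\xi\cdot x$ these terms are complex atoms with $w=\lambda_j\xi/\br l$.

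Since $|\mu_l|\le1$ and $|\mu_ly|\le1+2|z_l|$, the first $n$ derivatives of the chirp are $O(v_n(z_l))$. Moreover $v_{-s}(\lambda_jz_l-m)\le v_s(m)v_{-s}(z_l)$. The factor $\lambda_j^nv_s(m)$ is absorbed by the decay in $W_{j,m}$. Leibniz's rule and \eqref{eq:z} now give, for every $P$,
\begin{equation}\label{eq:envelope}
[U_{l,j,m}](y)+q^\rho[Y_{l,j,m}-U_{l,j,m}](y)\le C_PW_{j,m}^{-P}\,v_{-2}(\rt(y)-l).
\end{equation}

\emph{Step 4: Summation.}
Let $T=R^{1/2}+1$, $L_0=\{|l|\le T\}$ and $L_i=\{2^{i-1}T<|l|\le2^iT\}$ for $i\ge1$. Put
\[
G_{i,j,m}(x)=\sum_{l\in L_i}U_{l,j,m}(\xi\cdot x).
\]
The sum $\sum_{l\in L_i}v_{-2}(\rt(y)-l)$ is uniformly bounded, and it is $O(2^{-i})$ if $|\rt(y)|\le2^{i-2}T$. Since $|\rt(\xi\cdot x)|\le T|x|^{1/2}$, at $y=\xi\cdot x$ it is at most
\[
C\min\{1,2^{-i}v_{1/2}(x)\}\le C2^{-2\beta i}v_\beta(x),\qquad0\le\beta\le\tfrac12.
\]
Suppose that $v_\beta\in X_0$. By \eqref{eq:envelope} and \eqref{eq:ridge}, Lemma~\ref{lem:calc}(i) applies to the networks $\sum_{l\in L_i}Y_{l,j,m}$ with $K=C2^iT$, and gives
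\begin{equation}\label{eq:G}
G_{i,j,m}\in\cR_\rho\bigl(C_PW_{j,m}^{-P}R^n2^{-2\beta i}(2^iT)^\rho,\ C_PW_{j,m}^{-P}2^iT\bigr).
\end{equation}
We also have $\|G_{i,j,m}\|_X\le C_PW_{j,m}^{-P}R^n2^{-2\beta i}$, so the series below converge absolutely in $X$.

In the bounded case, $\varphi_l(\xi\cdot x)$ vanishes on $\Omega$ unless $l\in L_0$, so $e_\xi=\sum_{j,m}G_{0,j,m}$ by \eqref{eq:U}. Lemma~\ref{lem:calc}(ii) and \eqref{eq:G}, with $\beta=0$ and $P$ large, give \eqref{eq:wave-b}. In the weighted case take $\rho=\frac12$ and $\frac14<\beta\le\frac12$ with $\beta<u-\frac dr$. Then $e_\xi=\sum_{i,j,m}G_{i,j,m}$ and $\sum_i2^{i(1/2-2\beta)}<\infty$, which gives \eqref{eq:wave-w}.
\end{proof}

\subsection{Sharing atoms between frequencies}

To go beyond the Monte-Carlo rate we let all frequencies in a ball use one set of ridge atoms. In this subsection we assume (F) or (T) and work in the bounded case.

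\begin{lemma}[Common atoms]\label{lem:common}
For real $R,q\ge1$ there is a random set $\mathcal N$ of at most $CqR^d$ atoms $\sigma(w\cdot x+b)$ with the following property. For each $0<|\xi|\le R$ there is a random network $Z_\xi$ with atoms in $\mathcal N$, $|Z_\xi|_1\le CR$ and $\|e_\xi-Z_\xi\|_*\le CR^nq^{-\rho}$.
\end{lemma}

\begin{proof}
\emph{Step 1: One direction.}
Fix a unit vector $\omega$, $Q\ge1$ and any $q'>0$, and put $q_i=q'v_{-2}(\lambda_i/Q)$, with the scales of Lemma~\ref{lem:local}. For $|\tau|\le Q$, that lemma gives $e_{\tau\omega}=\sum_i(\phi_i*\sigma)(\lambda_i\omega\cdot x)$. If $q_i\ge1$, replace the $i$-th term by the network of Lemma~\ref{lem:quad} with parameter $\lfloor q_i\rfloor$. Otherwise drop it. In both cases the error is at most $C\|\phi_i\|_\infty\lambda_i^nq_i^{-\rho}$.

The atoms do not depend on $\tau$, and their number is at most $C\sum_iq_i\lambda_i\le Cq'Q$. With $P\ge n+2\rho$ in Lemma~\ref{lem:local}, the total error is at most $CQ^n(q')^{-\rho}$ and the mass is at most $CQ$. This settles $d=1$.

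\emph{Step 2: Discretization of the direction.}
Let $d\geq2$. By taking a union of $d$ sets, we may suppose that the first coordinate of $\xi$ has the largest modulus. Write $\xi=\tau(1,\zeta)$ with $|\tau|\le R$ and $\zeta\in[-1,1]^{d-1}$, and write $x=(x_1,x')$. Let $\Theta(y)=\prod_j\eta(y_j)$ on $\R^{d-1}$. Expand $\Theta(y)e(R\zeta\cdot y)$ in a Fourier series on $[-2,2]^{d-1}$ and evaluate it at $y=\tau x'/R\in[-1,1]^{d-1}$. This gives, on $\Omega$,
\[
e_\xi=4^{1-d}\sum_{\nu\in\frac14\Z^{d-1}}\widehat\Theta(\nu-R\zeta)\,e_{\tau(1,\nu/R)}.
\]
Apply Step 1 in the direction of $(1,\nu/R)$, with $Q=Rv_1(\nu/R)$ and $q'=qv_{-d-1}(\nu/R)$. These choices do not depend on $\xi$. The total number of atoms is at most $CqR\sum_\nu v_{-d}(\nu/R)\le CqR^d$. The error is at most
\[
CR^nq^{-\rho}\sum_\nu|\widehat\Theta(\nu-R\zeta)|\,v_{n+(d+1)\rho}(\nu/R)\le CR^nq^{-\rho},
\]
because $v_1(\nu/R)\le Cv_1(\nu-R\zeta)$ and $\widehat\Theta$ is a Schwartz function. The same argument bounds the mass by $CR$.
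\end{proof}

\begin{lemma}[Band-limited targets]\label{lem:block}
Let $g=\sum_jc_je_{\xi_j}$ be a finite sum with $\sum_j|c_j|=1$ and $0<|\xi_j|\le R$, where $R\ge1$. For every $N\ge R^d$ there is a network $G$ with
\[
\#G\le CN,\qquad|G|_1\le CR,\qquad\|g-G\|_X\le CR^{n+\kappa/2+d\gamma}N^{-\rho}.
\]
\end{lemma}

\begin{proof}
Put $q=N/R^d$ and $m=\lceil R^{d-\kappa}\rceil$, and take $Z_\xi$ from Lemma~\ref{lem:common}. Independently of these networks, draw $m$ independent pairs $(\epsilon_l,\zeta_l)$, each equal to $(c_j/|c_j|,\xi_j)$ with probability $|c_j|$. Given the pairs, \eqref{eq:wave-b} provides independent networks $Y_l$ with mean $e_{\zeta_l}$, expected width at most $qR^\kappa$, expected mass at most $CR$, and error at most $CR^nq^{-\rho}$. Define
\[
G=\sum_jc_jZ_{\xi_j}+\frac1m\sum_{l=1}^m\epsilon_l(Y_l-Z_{\zeta_l}).
\]
All the $Z_\xi$ use the same atoms, so $\E\#G\le CqR^d+mqR^\kappa\le CN$. Also $\E|G|_1\le CR$. With $V_\xi=e_\xi-Z_\xi$,
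\[
g-G=\frac1m\sum_l\epsilon_l(e_{\zeta_l}-Y_l)+\frac1m\sum_l\Bigl(\sum_jc_jV_{\xi_j}-\epsilon_lV_{\zeta_l}\Bigr).
\]
The terms of the first sum are independent and centered given the pairs. Those of the second are independent and centered given the $Z_{\xi_j}$. By \eqref{eq:type},
\[
\|g-G\|_*\le Cm^{-1/2}R^nq^{-\rho}\le CR^{n-(d-\kappa)/2+d\rho}N^{-\rho}=CR^{n+\kappa/2+d\gamma}N^{-\rho}.
\]
Markov's inequality selects a realization, as in Lemma~\ref{lem:calc}(iii).
\end{proof}

\section{Convergence Rates for Metaplectic Barron Spaces}\label{sec:rates}

We now prove the upper bounds, first on bounded domains and then on the whole space. Setting (F) with $\alpha=1$ contains \eqref{eq:ACC}.

\begin{theorem}[Approximation on bounded domains]\label{thm:bounded}
Let $\Omega\subset\R^d$ be bounded and open, let $S$ be free, and let $0\le n\le k$, $2\le r<\infty$ and $\alpha>0$. Assume \textup{(F)} or \textup{(T)}, and let $E_\kappa$ be given by \eqref{eq:exponent}. There is $C>0$ such that, for every real-valued $f\in\B^S_{n+\alpha}$ and every $N\in\N$,
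\[
\inf_{f_N\in\Sigma_{N,\Lambda}(\D)}\|f-f_N\|_{W^{n,r}(\Omega)}\le CN^{-E_\kappa}\|f\|_{\B^S_{n+\alpha}},\qquad\Lambda=CN\|f\|_{\B^S_{n+\alpha}}.
\]
In the exceptional case $k>n$ and $\alpha=\frac\kappa2+d(k-n)$, the error bound has the additional factor $(\log2N)^{k-n+3/2}$.
\end{theorem}

\begin{proof}
We divide the proof into three steps.

\emph{Step 1: Reduction to exponential sums.}
Let $g=\Phi_Mf$. For a network $G$, \eqref{eq:real} shows that $f_N=\operatorname{Re}(\Phi_{-M}G)$ is a combination of atoms of $\D$ with the same width and mass. Since $f$ is real-valued,
\begin{equation}\label{eq:transfer}
f-f_N=\operatorname{Re}\bigl(\Phi_{-M}(g-G)\bigr).
\end{equation}
Multiplication by $\Phi_{-M}$ is bounded on $W^{n,r}(\Omega)$. By \eqref{eq:norm}, it suffices to approximate $g\in\B_{n+\alpha}$ by networks. The set of complex atoms is invariant under dilations, so we may assume that $\Omega$ lies in the unit ball and that $\|g\|_{\B_{n+\alpha}}=1$.

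The map $\xi\mapsto e_\xi/v_{n+\alpha}(\xi)$ is bounded and continuous into $X$, and $g$ is its Bochner integral against $v_{n+\alpha}\widehat g\,d\xi$. Hence $g$ is a limit in $X$ of finite sums
\[
\sum_jc_je_{\xi_j},\qquad\xi_j\ne0,\qquad\sum_j|c_j|v_{n+\alpha}(\xi_j)\le1.
\]
The distance to a set is continuous, so we may assume that $g$ is such a sum. It is enough to construct a network of width and mass $O(N)$, since $N$ can be divided by a constant and the zero network handles bounded $N$. Write $g_{(a,b]}$ for the part of the sum with $a<v_1(\xi_j)\le b$.

\emph{Step 2: High frequencies.}
Put $R_2=N^{1/\kappa}$. Since $\|e_\xi\|_X\le Cv_n(\xi)$, dropping the terms with $v_1(\xi_j)>R_2$ costs at most $CN^{-\alpha/\kappa}$. Let $1\le R_1\le R_2$. Apply Proposition~\ref{prop:wave} to each remaining term with $\rho=\frac12$ and $R=v_1(\xi_j)$. By Lemma~\ref{lem:calc}(ii) and (iii), there is a network of width at most $N$ and mass at most $CR_2^\kappa=CN$ that approximates $g_{(R_1,R_2]}$ with error at most
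\begin{equation}\label{eq:high}
CN^{-1/2}\max\bigl\{R_1^{\kappa/2-\alpha},R_2^{\kappa/2-\alpha}\bigr\}.
\end{equation}
If $\alpha\le\frac\kappa2$ or $k=n$, then $E_\kappa=\min\{\frac\alpha\kappa,\frac12\}$, and the choice $R_1=1$ completes the proof.

\emph{Step 3: Low frequencies.}
Let $\alpha>\frac\kappa2$ and $\gamma=k-n\ge1$. Take $R_1=2^I$, where $I$ is the largest integer with $2^{Id}\le N$. Then \eqref{eq:high} is at most $CN^{-1/2-(2\alpha-\kappa)/(2d)}$. Put $\delta=d\gamma+\frac\kappa2-\alpha$ and
\[
N_j=2^{jd}+N\,\frac{2^{j\delta/(2\rho)}}{\sum_{i=1}^I2^{i\delta/(2\rho)}},\qquad1\le j\le I.
\]
The coefficients of $g_{(2^{j-1},2^j]}$ have $\ell^1$ norm at most $C2^{-j(n+\alpha)}$. Apply Lemma~\ref{lem:block} to this block with $R=2^j$ and budget $N_j$. The total width and mass are $O(N)$, and the total error is at most
\[
C\sum_{j=1}^I2^{j\delta}N_j^{-\rho}\le CN^{-\rho}\Bigl(\sum_{j=1}^I2^{j\delta/2}\Bigr)\Bigl(\sum_{i=1}^I2^{i\delta/(2\rho)}\Bigr)^\rho.
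\]
For $\delta>0$ this is at most $CN^{-\rho+\delta/d}=CN^{-1/2-(2\alpha-\kappa)/(2d)}$. For $\delta<0$ it is at most $CN^{-\rho}$. For $\delta=0$, which is the exceptional case, it is at most $CN^{-\rho}(\log2N)^{\rho+1}$. Since $\rho=k-n+\frac12$, the theorem follows.
\end{proof}

\begin{theorem}[Approximation on unbounded domains]\label{thm:unbounded}
Let $S$ be free, $0\le n\le k$ and $2\le r<\infty$, and assume \textup{(F)} or \textup{(T)}. Let
\[
0<\alpha\le\frac\kappa2,\qquad u>n+\frac\kappa2+\frac dr.
\]
If $A=0$, it suffices that $u>\frac\kappa2+\frac dr$. There is $C>0$ such that, for every real-valued $f\in\B^S_{n+\alpha}$ and every $N\in\N$,
\[
\inf_{f_N\in\Sigma_N(\D)}\|f-f_N\|_{W^{n,r}(v_{-u})}\le CN^{-\alpha/\kappa}\|f\|_{\B^S_{n+\alpha}}.
\]
\end{theorem}

\begin{proof}
Let $u'=u-n$ if $A\neq0$ and $u'=u$ if $A=0$. The first $n$ derivatives of $\Phi_{-M}$ are $O(v_n)$, and $\Phi_{-M}=1$ if $A=0$. Hence multiplication by $\Phi_{-M}$ maps $X=W^{n,r}(v_{-u'})$ boundedly into $W^{n,r}(v_{-u})$. By \eqref{eq:transfer}, it suffices to approximate $g=\Phi_Mf$ in $X$, which falls under the weighted case. We still have $\|e_\xi\|_X\le Cv_n(\xi)$, so the reduction to finite sums is unchanged. Step 2 of the preceding proof, with $R_1=1$ and \eqref{eq:wave-w}, gives the error $CN^{-\alpha/\kappa}$.
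\end{proof}

\begin{remark}\upshape
As in \cite{SX20}, it is enough that a finite combination of shifts of the activation satisfy (F) or (T). Finite differences of $\tanh$, of the logistic function and of ReLU$^k$ satisfy (T), so both theorems cover these activations.
\end{remark}

\section{Lower Bounds: Fixed versus Trainable Chirps}\label{sec:lower}

Let $\Omega$ be bounded, open and nonempty, let $S$ be free, and let $\alpha>0$. For a dictionary $\D$ put
\[
\mathcal E_N(\D,\Lambda)=\sup_f\ \inf_{f_N\in\Sigma_{N,\Lambda}(\D)}\|f-f_N\|_{W^{n,r}(\Omega)},
\]
where $f$ ranges over the real-valued functions in the unit ball of $\B^S_{n+\alpha}$. Below, $S'$ is any fixed free matrix, for instance $S$ or $J$. As $r\geq2$, it suffices to bound $L^2$ norms from below.

Our targets are built from $F_{R,\omega}(x)=\cos(2\pi R\omega\cdot x)$, with $R\ge1$ and $|\omega|=1$. Fix a real $\chi\in C_c^\infty(\R^d)$ equal to one on $\Omega$. Since $\Phi_M\chi$ is a Schwartz function, \eqref{eq:norm} gives
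\begin{equation}\label{eq:target}
\|\chi F_{R,\omega}\|_{\B^S_{n+\alpha}}\le CR^{n+\alpha}.
\end{equation}

For $\Dmp$ we work on rays from the origin. Fix $0<t_1<t_2$, a unit vector $\omega_0$ and a spherical cap $\mathcal C$ around it, such that $t\omega\in\Omega$ and $\omega\cdot\omega_0\ge\frac12$ for $t\in[t_1,t_2]$ and $\omega\in\mathcal C$. If $d=1$, the cap is a point. On the ray $x=t\omega$, the target $F_{R,\omega_0}$ and the atoms of $\Dmp$ take the respective forms
\begin{equation}\label{eq:ray}
\cos(2\pi R't)\quad\text{with }\tfrac R2\le R'\le R,\qquad\qquad\sigma(\lambda t+b)\cos(2\pi\mu t^2-\theta).
\end{equation}
By polar coordinates, a lower bound for the $n$-th radial derivative in $L^2(t_1,t_2)$ that is uniform in $\omega\in\mathcal C$ implies a lower bound of the same order in $W^{n,r}(\Omega)$.

\subsection{Unrestricted coefficients}

\begin{theorem}[Piecewise polynomial activations]\label{thm:free}
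Let $\sigma\in W^{n,\infty}(\R)$ be compactly supported and piecewise polynomial with finitely many pieces.
\begin{enumerate}
\item[(i)] $\mathcal E_N(\D_{S'},\infty)\ge cN^{-\alpha}$.
\item[(ii)] If $n=0$ and $\sigma$ is piecewise constant, then $\mathcal E_N(\Dmp,\infty)\ge cN^{-2\alpha}$.
\item[(iii)] Let $S=S'=J$, and measure the error in $W^{n,r}(v_{-u})$ with $u>\frac dr$. For every $\alpha$, the worst-case error is at least $cN^{-(u-d/r)}$ in the situation of \textup{(i)} and at least $cN^{-2(u-d/r)}$ in that of \textup{(ii)}.
\end{enumerate}
\end{theorem}

Part (i) adapts the oscillation count used for ReLU networks in \cite{BN,LM}. Part (ii) uses a trace argument in the spirit of Landau \cite{Landau}.

\begin{proof}
\emph{Step 1: Fixed chirps.}
Fix a cube in $\Omega$ with edges parallel to the axes, and let $F_N\in\Sigma_N(\D_{S'})$. Each segment that crosses the cube in the $x_1$ direction splits into at most $CN$ intervals on which
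\[
\partial_1^nF_N=\operatorname{Re}\bigl(p(x_1)e^{i\phi(x_1)}\bigr).
\]
Here $p$ is a complex polynomial of bounded degree and $\phi$ is a real quadratic polynomial with bounded coefficients. If $p\ne0$, write $p=p_0p_1$, where $p_0$ is real and $p_1$ has no real zero. The expression equals $p_0|p_1|\cos(\arg p_1+\phi)$. The angle $\arg p_1+\phi$ has total variation at most $\pi\deg p+C$, and its derivative is a rational function of bounded degree. It is therefore constant, or it meets $\frac\pi2+\pi\Z$ a bounded number of times.

Thus the segment splits into at most $CN$ intervals on which $\partial_1^nF_N$ does not change sign. Let $F(x)=\cos(2\pi Rx_1)$ with $R=C_1N$ and $C_1$ large. At least $cR$ disjoint periods of $F$ lie inside such intervals. On each of them, the integral of $|\partial_1^n(F-F_N)|^2$ is at least $(2\pi R)^{2n}/(4R)$. Integrating over the segments gives
\begin{equation}\label{eq:low1}
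\|\partial_1^n(F-F_N)\|_{L^2(\Omega)}\ge cR^n,\qquad R=C_1N.
\end{equation}
Together with \eqref{eq:target}, this proves (i).

\emph{Step 2: Arbitrary chirps.}
Let $F_N\in\Sigma_N(\Dmp)$, fix a ray as in \eqref{eq:ray}, and use the variable $y=t^2\in I=[t_1^2,t_2^2]$. The target becomes $F(y)=\cos(2\pi R'\sqrt y)$. There are at most $CN$ breakpoints, and between consecutive ones $F_N$ agrees with an element of
\[
V=\operatorname{span}\{e(\pm\mu_jy):1\le j\le N\}.
\]
This space is invariant under translations and complex conjugation. Let $\ell=\delta R^{-1/2}$, and let $\Pi$ be the orthogonal projection of $L^2(0,\ell)$ onto $V$. Plancherel's theorem, applied to an orthonormal basis of the range of $\Pi$, gives
\[
\int_\R\|\Pi e_\tau\|^2\,d\tau=\dim V\le2N.
\]
The instantaneous frequency $\tau(y)=R'/(2\sqrt y)$ of $F$ is monotone with $|\tau'|\ge cR$, so $\int_I\|\Pi e_{\tau(y)}\|^2\,dy\le CN/R$.

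Call $y$ \emph{good} if $[y,y+\ell]$ lies in $I$ and contains no breakpoint, and $\|\Pi e_{\tau(y)}\|\le\sqrt\ell/10$. The other points of $I$ have measure at most
\[
CN\ell+\frac{CN}{R\ell}=C(\delta+\delta^{-1})NR^{-1/2}.
\]
By Taylor's formula, $F(y+z)=\cos(2\pi R'\sqrt y+2\pi\tau(y)z)+O(\delta^2)$ for $0\le z\le\ell$. Fix $\delta$ so that the remainder is at most $\frac1{10}$. Then take $R=C_1N^2$, with $C_1$ so large that the good points have measure at least $|I|/2$ and this cosine has norm at least $\sqrt\ell/2$ in $L^2(0,\ell)$. For good $y$ we have $F_N(y+\cdot)\in V$ on $(0,\ell)$, and therefore
\[
\|F-F_N\|_{L^2(y,y+\ell)}\ge\|(1-\Pi)F(y+\cdot)\|\ge\Bigl(\frac12-\frac1{10}-\frac1{10}\Bigr)\sqrt\ell.
\]
Squaring and integrating over the good points gives $\ell\|F-F_N\|_{L^2(I)}^2\ge c\ell$. This is uniform in the ray, so
\begin{equation}\label{eq:low2}
\|F_{R,\omega_0}-F_N\|_{L^2(\Omega)}\ge c,\qquad R=C_1N^2.
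\end{equation}
Together with \eqref{eq:target}, this proves (ii).

\emph{Step 3: Weights.}
Let $\Omega$ be the unit ball and $\omega_0=(1,0,\dots,0)$. The functions $f(x)=\chi(x/R)\cos(2\pi x_1)$, $R\ge1$, are bounded in every $\B_t$. For any $f_N$,
\[
\|v_{-u}(f-f_N)\|_{L^r}\ge cR^{d/r-u}\|F_{R,\omega_0}-f_N(R\,\cdot)\|_{L^2(\Omega)}.
\]
The dictionaries $\D_J$ and $\Dmp$ are invariant under dilations. Hence (iii) follows from \eqref{eq:low1} with $n=0$ and from \eqref{eq:low2}.
\end{proof}

\subsection{Schwartz activations}

\begin{theorem}[Polynomially bounded coefficients]\label{thm:schwartz}
Let $\sigma$ be a Schwartz function and let $a,\varepsilon>0$. For all sufficiently large $N$,
\begin{align}
\mathcal E_N(\Dmp,N^a)&\ge N^{-2\alpha-\varepsilon},\label{eq:low3}\\
\mathcal E_N(\D_{S'},N^a)&\ge N^{-\min\{\alpha,\ \frac12+\frac{2\alpha-1}{2d}\}-\varepsilon}.\label{eq:low4}
\end{align}
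No bound is imposed on the inner weights, the biases, or the chirp matrices in $\Dmp$.
\end{theorem}

\begin{proof}
Let $K=R^\delta$ with $\delta>0$ small. A quantity is \emph{negligible} if it is $O(R^{-P})$ for every $P$, uniformly in the atoms and test functions. We will have $N\le CR^d$. After the normalization by \eqref{eq:target} is undone, the competing network $F_N$ therefore has mass at most a power of $R$. So a pairing that is negligible for all its atoms is negligible for $F_N$. In each case we construct many test functions that correlate with the target, and show that an atom pairs negligibly with all but $CK$ of them.

\emph{Step 1: Arbitrary chirps.}
Fix a ray as in \eqref{eq:ray} and put $h=R^{-1/2}$. Consider the functions $\psi_l(t)=\varphi(t/h-2l)e(R't)$ for which $[(2l-1)h,(2l+1)h]\subset[t_1,t_2]$. Their supports are disjoint and their number is comparable to $1/h$. Since $Rh\ge1$,
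\[
\psi_l^{(n)}(t)=R^n\widetilde\varphi(t/h-2l)e(R't),
\]
where $\widetilde\varphi$ is supported in $\operatorname{supp}\varphi$ and each of its derivatives is bounded uniformly in $R$. After splitting the cosine in \eqref{eq:ray}, we must estimate integrals
\begin{equation}\label{eq:osc}
\int\sigma(\lambda t+b)\,\widetilde\varphi(t/h-2l)\,e(\phi(t))\,dt,\qquad\phi(t)=\mu t^2-R't,\quad\mu\in\R.
\end{equation}

If $|\lambda|>1/h$, then $\sigma(\lambda t+b)$ is negligible outside an interval of length $2Kh$, which meets at most $CK$ supports. Let $|\lambda|\le1/h$. The function $\phi'$ is affine and $\sup_{[t_1,t_2]}|\phi'|\ge c(R+|\mu|)$. Hence $|\phi'|\ge Kh(R+|\mu|)$ on $[t_1,t_2]$, outside an interval of length $CKh$. For all but $CK$ indices $l$, the substitution $t=h(2l+z)$ thus gives a quadratic phase whose first derivative has modulus at least $K(1+|\mu|/R)$ and whose second derivative has modulus $2|\mu|/R$. The amplitude has bounded derivatives in $z$. Each integration by parts gains a factor $K^{-1}$, so \eqref{eq:osc} is negligible.

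Choose $R$ by $R^{1/2}/K=C_1N$ with $C_1$ large. For at least half of the indices, $\langle F_N,\psi_l^{(n)}\rangle$ is negligible. For $F(t)=\cos(2\pi R't)$ we have $|\langle F^{(n)},\psi_l\rangle|\ge cR^nh$, because the term $e(-R't)$ contributes negligibly. The Cauchy--Schwarz inequality on the disjoint supports gives $\|(F-F_N)^{(n)}\|_{L^2(t_1,t_2)}\ge cR^n$. By \eqref{eq:target}, $\mathcal E_N(\Dmp,N^a)\ge cR^{-\alpha}$. This proves \eqref{eq:low3} for small $\delta$.

\emph{Step 2: Test functions for a fixed chirp.}
Now put $h=K/R$. Fix a ball $U\subset\Omega$ with center $x_0$ and radius $2r_0$, and a nonnegative $\chi_0\in C_c^\infty(U)$ equal to one for $|x-x_0|\le r_0$. Let $\Xi$ be an $h$-separated set of unit vectors with first coordinate at least $\frac12$. For $\omega\in\Xi$ and $|l|\le r_0/(4h)$ define
\[
\psi_{\omega,l}(x)=\chi_0(x)\,\varphi\Bigl(\frac{\omega\cdot(x-x_0)}h-2l\Bigr)\,e_{R\omega}(x).
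\]
The number of these functions is comparable to $\#\Xi/h$, and $\|\psi_{\omega,l}\|_{L^1}\asymp\|\psi_{\omega,l}\|_{L^2}^2\asymp h$. Both $\psi_{\omega,l}$ and $R^{-n}\partial_1^n\psi_{\omega,l}$ have the form $\mathfrak a\,e_{R\omega}$, where for every unit vector $z$
\begin{equation}\label{eq:amp}
|(z\cdot\nabla)^j\mathfrak a|\le C_j(1+|z\cdot\omega|/h)^j.
\end{equation}

Given a unit vector $\omega'$, call $\omega\in\Xi$ \emph{aligned} if $\operatorname{dist}(\omega,\R\omega')<h/10$. An aligned vector is within $h/5$ of $\omega'$ or of $-\omega'$. By the separation and the condition on the first coordinate, there is at most one. If $\omega$ is not aligned, there is a unit vector $z\perp\omega'$ with $|z\cdot\omega|\ge h/10$, and by \eqref{eq:amp} each integration by parts along $z$ gains a factor $C/K$. Consequently, for uniformly bounded $H$ and any fixed smooth $\Psi$,
\begin{equation}\label{eq:transversal}
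\int H(\omega'\cdot x)\,\Psi(x)\,\overline{\mathfrak a\,e_{R\omega}}\,dx\quad\text{is negligible if $\omega$ is not aligned.}
\end{equation}

Taking $\Psi=\chi_0$ shows that test functions with different directions have negligible inner products. Those with the same direction have disjoint supports. The Gram matrix has polynomial size, so its norm is at most $Ch$, that is,
\begin{equation}\label{eq:bessel}
\sum_{\omega,l}|\langle G,\psi_{\omega,l}\rangle|^2\le Ch\|G\|_{L^2(U)}^2,\qquad G\in L^2(U).
\end{equation}
Let $F=\sum_{\omega\in\Xi}F_{R,\omega}$. In $\langle\partial_1^nF,\psi_{\omega,l}\rangle$, the other directions contribute negligibly by \eqref{eq:transversal}. So does $e_{-R\omega}$, by integration by parts along $\omega$. The remaining term has modulus $\frac12(2\pi R\omega_1)^n\|\psi_{\omega,l}\|_{L^1}$, whence
\begin{equation}\label{eq:corr}
|\langle\partial_1^nF,\psi_{\omega,l}\rangle|\ge cR^nh.
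\end{equation}

\emph{Step 3: Counting.}
Consider an atom of $\D_{S'}$ with $w=\lambda\omega'$, $\lambda\ge0$ and $|\omega'|=1$. Its cosine factor is a bounded combination of two fixed smooth functions. By \eqref{eq:transversal}, its pairing with $\partial_1^n\psi_{\omega,l}$ is negligible unless $\omega$ is aligned. Suppose that $\omega$ is aligned. If $\lambda\le1/h$, integration by parts along $\omega$ again gains $C/K$ each time. If $\lambda>1/h$, the atom is negligible outside the slab $|w\cdot x+b|\le K$. On the intersection of this slab with $U$, the values of $\omega\cdot x$ lie in an interval of length $CKh$. In all cases at most $CK$ pairings fail to be negligible.

If $N\le c\,\#\Xi/(hK)$ with $c$ small, then $\partial_1^nF_N$ pairs negligibly with at least half of the test functions. By \eqref{eq:bessel} and \eqref{eq:corr},
\[
\|\partial_1^n(F-F_N)\|_{L^2(U)}^2\ge\frac ch\cdot\frac{\#\Xi}h\cdot R^{2n}h^2=cR^{2n}\#\Xi.
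\]
By \eqref{eq:target}, $\|\chi F\|_{\B^S_{n+\alpha}}\le CR^{n+\alpha}\#\Xi$. Therefore $\mathcal E_N(\D_{S'},N^a)\ge cR^{-\alpha}(\#\Xi)^{-1/2}$.

A single direction allows $R^{1-2\delta}=C_1N$ and gives the bound $cR^{-\alpha}$. A maximal set has $\#\Xi\asymp h^{1-d}$, allows $R^{d-(d+1)\delta}=C_1N$, and gives the bound $cR^{-\alpha-(d-1)/2}$. For small $\delta$ these two bounds imply \eqref{eq:low4}.
\end{proof}

\begin{remark}[Separation of the dictionaries]\upshape
Let $\sigma$ be a Schwartz function of nonzero mean, such as $\tanh(t+1)-\tanh t$. Then $k$ is arbitrary in Theorem~\ref{thm:bounded}. By Theorem~\ref{thm:schwartz}, the exact exponent of $\mathcal E_N(\D_S,N^2)$ is $\min\{\alpha,\frac12+\frac{2\alpha-1}{2d}\}$, and classical networks do no better. The exponent of $\mathcal E_N(\Dtr,N^2)$ is at least $\min\{2\alpha,\frac12+\frac{4\alpha-1}{4d}\}$, which is strictly larger for all $\alpha>0$ and $d\ge1$. It equals $2\alpha$ when $\alpha\le\frac14$.
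\end{remark}

\begin{remark}[Limits of the results]\upshape
We do not prove that $E_{1/2}$ is optimal for $\alpha>\frac14$, or that the third term in \eqref{eq:exponent} is optimal. Particular activations saturate later \cite{SX22}. For $n\ge1$, the optimality of the order $n+\frac14$ is proved only under the coefficient bound. For $S=J$, Theorem~\ref{thm:free}(iii) shows that the rate $N^{-1/2}$ requires $u\ge\frac\kappa2+\frac dr$ for the activations considered there. We do not decide the endpoint, or whether the extra term $n$ in the weight is needed when $A\ne0$. All constants may depend on $d$.
\end{remark}

\appendix
\section{Additional Results}

In this appendix $\sigma\in W^{k,\infty}(v_s)\setminus\{0\}$ is real-valued and $s>1$. We choose Borel representatives with $|\sigma^{(j)}|\le Cv_{-s}$ everywhere for $j\le k$, continuous for $j<k$.

\begin{lemma}[Unbiased quadrature]\label{lem:quad}
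Let $L\subset\Z$ be finite and $q\in\N$. There is a random set of at most $(\gamma+1)q\,\#L$ shifts of $\sigma$ with the following property. For each bounded measurable $\phi$ vanishing outside $L+[0,1)$, the function $h=\phi*\sigma$ is the mean of a random combination $Y$ of these shifts, with $|Y|_1\le C\#L\,\|\phi\|_\infty$ and
\[
[h](y)\le C\|\phi\|_\infty\sum_{l\in L}v_{-s}(y-l),\qquad[Y-h](y)\le C\|\phi\|_\infty q^{-\rho}\Bigl(\sum_{l\in L}v_{-2s}(y-l)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The first estimate follows from $h^{(j)}=\phi*\sigma^{(j)}$. Divide each $[l,l+1)$, $l\in L$, into $q$ equal intervals $I$, and choose independent uniform points $b_I\in I$. Let $P_I(y,b)$ be the Lagrange interpolant of $b\mapsto\sigma(y-b)$ at $\gamma$ equally spaced nodes of $I$, with $P_I=0$ if $\gamma=0$. Put $r_I(y,b)=\sigma(y-b)-P_I(y,b)$ and
\[
Y(y)=\sum_I\Bigl(\int_I\phi(b)P_I(y,b)\,db+\frac1q\,\phi(b_I)\,r_I(y,b_I)\Bigr).
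\]
Then $\E Y=h$. Each summand uses $\gamma+1$ shifts, which do not depend on $\phi$, and has mass at most $C\|\phi\|_\infty/q$. Interpolation commutes with $\partial_y$, and $n+\gamma\le k$. The interpolation error bound therefore gives
\[
|\partial_y^jr_I(y,b)|\le Cq^{-\gamma}v_{-s}(y-l),\qquad j\le n,\quad b\in I\subset[l,l+1).
\]
Thus $(Y-h)^{(j)}(y)$ is a sum of independent centered variables. For each $l$ there are $q$ of them, each bounded by $C\|\phi\|_\infty q^{-\gamma-1}v_{-s}(y-l)$. By symmetrization and Khintchine's inequality, the $L^r$ norm of such a sum is at most a constant times the $\ell^2$ norm of these bounds. This is the second estimate.
\end{proof}

The next lemma uses only shifts from a bounded range at each scale. For this reason, the rates above $N^{-1/2}$ in setting (F) need no additional decay of $\sigma$.

\begin{lemma}[Local representation of a plane wave]\label{lem:local}
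There is an increasing geometric sequence $(\lambda_i)_{i\ge0}$ of positive numbers, depending only on $\sigma$, with the following property. For every integer $P\ge n$ there is $C$ such that, whenever $Q\ge1$ and $|\tau_0|\le Q$,
\[
e(\tau_0t)=\sum_{i\ge0}(\phi_i*\sigma)(\lambda_it)\quad\text{in }C^n[-1,1],
\]
where $\operatorname{supp}\phi_i\subset[-C\lambda_i,C\lambda_i]$ and $\sum_i\|\phi_i\|_\infty v_P(\lambda_i/Q)\le C$.
\end{lemma}

\begin{proof}
\emph{Step 1: An approximate representation.}
The function $|\widehat\sigma|$ is continuous, even and not identically zero. Choose $\zeta_0>0$ and $\vartheta>1$ such that $|\widehat\sigma(\zeta)|\ge c$ for $\zeta_0\le|\zeta|\le\vartheta\zeta_0$. Put $\lambda_i=\vartheta^i/(8\zeta_0)$ and $\Gamma=\frac14(\Z+\frac12)$. Every $\tau\in\Gamma$ has $|\tau|\ge\frac18$, so there is a unique $i=i(\tau)\geq0$ for which $\zeta=\tau/\lambda_i$ satisfies $\zeta_0\le|\zeta|<\vartheta\zeta_0$. For $T\ge4$ define
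\[
H_\tau(t)=\frac1{\widehat\sigma(\zeta)}\int\eta\Bigl(\frac b{T\lambda_i}\Bigr)e(\zeta b)\,\sigma(\lambda_it-b)\,db.
\]
The substitution $z=\lambda_it-b$ gives $H_\tau=e_\tau\cdot(1-r_\tau)$, where
\[
r_\tau(t)=\frac1{\widehat\sigma(\zeta)}\int\sigma(z)e(-\zeta z)\Bigl(1-\eta\Bigl(\frac tT-\frac z{T\lambda_i}\Bigr)\Bigr)dz.
\]
For $|t|\le2$, the integrand vanishes unless $|z|\ge T\lambda_0/2$. Moreover $|r_\tau^{(j)}|\le C_jT^{-j}$ for $j\ge1$. Hence $\eta r_\tau\to0$ in $C^{P+2}$ as $T\to\infty$, uniformly in $\tau$. Fix $T$ so large that the Fourier coefficients $\epsilon_{\tau,\nu}$ of $\eta r_\tau$ on $[-2,2]$ satisfy $\sum_{\nu\in\frac14\Z}|\epsilon_{\tau,\nu}|v_P(\nu)\le\frac12$ for all $\tau$. On $[-1,1]$ we then have
\begin{equation}\label{eq:neumann}
e_\tau=H_\tau+\sum_{\nu\in\frac14\Z}\epsilon_{\tau,\nu}\,e_{\tau+\nu},\qquad\tau\in\Gamma.
\end{equation}

\emph{Step 2: Iteration.}
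Give sequences on $\Gamma$ the norm $\sum_\tau|c_\tau|v_P(\tau/Q)$. Since $v_P((\tau+\nu)/Q)\le v_P(\tau/Q)v_P(\nu)$, the operator $(\mathcal Tc)_{\tau'}=\sum_\tau c_\tau\epsilon_{\tau,\tau'-\tau}$ has norm at most $\frac12$. The $e_\tau$, $\tau\in\Gamma$, form an orthogonal basis of $L^2(-2,2)$. In this basis $\eta e_{\tau_0}$ has coefficients $c^0_\tau=\frac14\widehat\eta(\tau-\tau_0)$, whose norm is at most $C$.

Put $c=\sum_{j\ge0}\mathcal T^jc^0$, which has norm at most $2C$. Iterating \eqref{eq:neumann} gives $e_{\tau_0}=\sum_\tau c_\tau H_\tau$ on $[-1,1]$. All series converge absolutely in $C^n[-1,1]$, because $P\ge n$ and both $e_\tau$ and $H_\tau$ have norm $O(v_n(\tau))$ there. Grouping the terms with $i(\tau)=i$, for which $|\tau|\asymp\lambda_i$, gives the functions $\phi_i$.
\end{proof}

\end{document}
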